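# Fusing Fisher randomization tests through placebo assignments: an inverse-variance law for a common constant effect

Claude

*Autonomous unpublished manuscript*

## Abstract

When independent estimates with known variances are combined, their precisions add. This paper establishes such a law for exact intervals obtained from Fisher randomization tests (FRTs), with the precisions unknown. The experiments are independent and share a constant additive effect. Their number, their potential outcomes and their known assignment mechanisms are otherwise arbitrary. We require each test to have a finite margin of error that is bounded by a known 1-Lipschitz function of the outcomes. For tests that are monotone in the outcomes, the margin itself has this property. We obtain (i) an identity, based on an independent placebo assignment, that turns a test's power against large shifts into a linear response to arbitrarily small ones, (ii) a fused $p$-value function with guaranteed coverage for which the inverse squares of the margin bounds add, in finite samples and up to absolute constants, provided no experiment dominates, and (iii) for monotone and uniformly locally normal tests, an interval with guaranteed coverage whose asymptotic length is within any prescribed tolerance of the known-variance length, however fast the number of experiments grows.

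## 1 Introduction

The Fisher randomization test (FRT) draws its validity from the assignment mechanism alone. This makes it attractive for meta-analysis, where experiments differ in design, size and outcome distribution. Luo, Dasgupta, Xie and Liu (2020) showed that the $p$-value function of an FRT is a conservative confidence distribution (CD). They then fused experiments with the recipe of Singh, Xie and Strawderman (2005) and Xie, Singh and Strawderman (2011), and proved that coverage is preserved. In some of their simulations, however, the fused interval was longer on average than that of the larger experiment alone. They left open how to combine experiments optimally.

The natural target is the inverse-variance law (Cochran, 1954). If $M$ estimates have known standard errors $\sigma_j$, their best linear combination has standard error $(\sum_j\sigma_j^{-2})^{-1/2}$. Two difficulties arise when this target is pursued with FRTs.

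The first is that the precisions are unknown. For normal CDs, Stouffer's rule with fixed weights $a_j$ has effective standard error $(\sum a_j^2)^{1/2}/\sum(a_j/\sigma_j)$. Whatever the weights, this can exceed the target by a factor of order $\sqrt M$. Estimated weights, on the other hand, are correlated with the estimates, and the resulting errors accumulate over experiments. Normal-theory inference with such weights is therefore justified under limits on the growth of $M$; see Guerre and Wang (2026).

The second is that the fused interval must resolve shifts far smaller than any single experiment can. At that scale an FRT $p$-value is a step function that may not move at all. A normal approximation at the scale of one experiment does not describe it.

The closest earlier results are model based. For many small normal samples, Bartlett (1936) and Neyman and Scott (1948) used weights computed at the hypothesized mean. With one univariate normal observation per source, the known-variance rate is unattainable (Chierichetti et al., 2014); see Han, Shetty and Shkrob (2026) for recent work on that problem. With one spherical bivariate normal observation per source, Compton and Valiant (2023) attain the rate up to logarithmic factors and the omission of the best source. We know of no corresponding result for fixed potential outcomes and general designs and statistics.

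This paper makes three contributions, all for independent experiments with a common constant effect.

(i) It constructs, from a given test, a score that is exactly centered under any design and whose response to a shift satisfies an exact identity.

(ii) It proves a finite-sample inverse-square law for tests whose margins of error have a 1-Lipschitz bound. The constants do not depend on $M$, the sample sizes, the designs or the outcomes. Dominant experiments contribute through a separate term.

(iii) For monotone and uniformly locally normal tests, it brings the constant arbitrarily close to that of the known-variance interval. Coverage remains guaranteed in finite samples, and $M$ is unrestricted.

The experiments must supply more than their $p$-value functions, but each can compute its contribution from its own data.

Section 2 sets out the framework and Section 3 gives the identity. Sections 4 and 5 contain the finite-sample and asymptotic results, and Section 6 discusses limitations. All proofs are in the supplementary materials.

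## 2 Fundamentals

### 2.1 The FRT and its interval

Consider first one experiment with $N$ units. Let $y\in\mathbb R^N$ be the fixed vector of potential outcomes under control, and let the assignment $W\in\{0,1\}^N$ have a known distribution. Under a constant effect $\theta_0$ we observe $W$ and $Y=y+\theta_0W$. The sharp null hypothesis of effect $\theta$ imputes the control outcomes
$$y^\theta=Y-\theta W=y+(\theta_0-\theta)W .$$
Any function of $y^\theta$ is non-random when $\theta=\theta_0$, a familiar principle in randomization inference (Rosenbaum, 2002). Throughout, $W'$ and $W''$ are independent copies of $W$, and all functions are assumed measurable.

For a statistic $T$ and a vector $z\in\mathbb R^N$, define
$$p^+(z,w)=P\{T(z,W')\ge T(z,w)\},\qquad p^-(z,w)=P\{T(z,W')\le T(z,w)\}.$$
For every $z$, each of $p^\pm(z,W)$ is *valid*: it is at most $\alpha$ with probability at most $\alpha$. Put
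$$\ell(z,w)=\inf\{t:p^+(z-tw,w)>0.025\},\qquad u(z,w)=\sup\{t:p^-(z-tw,w)>0.025\}.$$
The 95% Fisher interval is $[\ell(Y,W),u(Y,W)]$. The definitions give
$$\ell(z+aw,w)=\ell(z,w)+a,\qquad P\{\ell(z,W)>0\}\le0.025. \tag{1}$$
Likewise $u(z+aw,w)=u(z,w)+a$ and $P\{u(z,W)<0\}\le0.025$.

### 2.2 The margin of error

**Definition 1.** The *margin of error* of the test at $z$ is
$$r(z)=\inf\big\{t\ge0:P\{\ell(z,W)\ge-t,\ u(z,W)\le t\}\ge0.9\big\}.$$
A *margin function* is a finite function $\rho\ge r$ such that $|\rho(z+tw)-\rho(z)|\le|t|$ for all $z$, all real $t$ and all $w\in\{0,1\}^N$.

Thus the 95% interval lies within $r(y)$ of $\theta_0$ with probability at least 0.9. The function $r$ is determined by the design and the statistic. Its value at $y$ is unknown.

**Definition 2.** The test is *monotone* if the following hold.

1. Adding a constant to all coordinates of $z$ leaves $p^\pm(z,w)$ unchanged.
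2. Raising a coordinate with $w_i=1$, or lowering one with $w_i=0$, neither increases $p^+(z,w)$ nor decreases $p^-(z,w)$.

Write $\operatorname{osc}(d)=\max_id_i-\min_id_i$.

**Proposition 1.** For a monotone test, $r(z+d)\le r(z)+\operatorname{osc}(d)$ for all $z,d$. Hence $r$ is a margin function whenever it is finite.

**Example 1.** Let $T$ be the difference in means, under any design that fixes the number of treated units. Then $T(z,w)-T(z,w')$ is a positive multiple of $\sum_i(w_i-w_i')z_i$, so the test is monotone. As $t\to-\infty$, $p^+(z-tw,w)$ eventually equals $P(W=w)$, and similarly for $p^-$ as $t\to\infty$. So $r$ is finite if no assignment has probability above 0.025. A balanced completely randomized design with eight units suffices, as do six pairs.

Rank sums with nondecreasing scores and ties broken by index also give monotone tests under complete randomization. Their null distribution is free of $z$, and they are effect increasing. These two classes of examples are studied by Caughey et al. (2023).

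From now on there are $M$ experiments, indexed by $j$, with independent assignments and the same effect $\theta_0$. Each has its own design, statistic and margin function, fixed in advance. We write
$$L_j=\rho_j(y_j),\qquad \rho_j(\theta)=\rho_j(y_j^\theta),\qquad p_j(\theta)=\min\{1,\,2p_j^+(y_j^\theta,W_j),\,2p_j^-(y_j^\theta,W_j)\}.$$
The imputed margin $\rho_j(\theta)$ is observable, and
$$|\rho_j(\theta)-L_j|\le|\theta-\theta_0|. \tag{2}$$

## 3 Connecting large and small shifts through a placebo assignment

Weighting experiments by their imputed precisions preserves validity. It need not produce power, because the weights move with $\theta$.

**Example 2.** In a completely randomized design, let $v(z)$ be the variance of the difference in means $T(z,W)$. With $e=T(y,W)$ and $\delta=\theta_0-\theta$, we have $v(y^\theta)=v(y)+(2\delta e+\delta^2)/(N-1)$. The weighted score $(e+\delta)/v(y^\theta)$ therefore has expected slope
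$$\frac{N-3}{(N-1)\,v(y)}$$
at $\delta=0$. For $N=3$ the movement of the weight cancels the signal, as in the problem of Neyman and Scott (1948).

For a general test, (2) allows the movement of the weight to be of the same order as the signal. The following construction accounts for it exactly.

**Definition 3.** Let $g(x,w;\Delta)$ be a kernel that is bounded for each $\Delta>0$. Assume that the integrals
$$G(z;w,w')=\int_0^\infty\!\!\int_0^\infty g(z+aw+bw',\,w;\,a+b)\,da\,db$$
converge absolutely. The *placebo score* of $g$ is
$$\psi(z,w)=E\{G(z;w,W')-G(z;W',w)\}.$$

In words, we add artificial effects to both the actual assignment and a placebo assignment. We then compare the evidence for the one with the evidence for the other.

**Proposition 2.** Let $F_\Delta(a,b)=E\,g(y+aW+bW',W;\Delta)$. For every design, every $y$ and every real $\delta$,
$$E\,\psi(y+\delta W,W)=\int_0^\infty\!\!\int_0^\delta\big\{F_\Delta(\Delta+\delta-s,\,s)-F_\Delta(s,\,\Delta+\delta-s)\big\}\,ds\,d\Delta. \tag{3}$$
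In particular, $E\psi(z,W)=0$ for every $z$.

Suppose $g$ is a weighted indicator of rejection and $\delta$ is small. The first term of (3) is then the power against an effect near $\Delta$, and the second is essentially a Type I error. So the mean of the score is $\delta$ times a weighted integral of "power minus size". This needs no smoothness of the test, and any data-dependent weight can be placed inside $g$.

The centering uses the fact that an antisymmetric function of an exchangeable pair has mean zero, as in Stein (1986). Pairwise comparisons of an actual and a hypothetical assignment also appear, for a different purpose, in Zhong (2024).

## 4 Combining FRTs in finite samples

### 4.1 The fused $p$-value function

The procedure has three parts.

**Placebo scores.** For $h\in\{2^k:k\in\mathbb Z\}$, let $\psi_{j,h}$ be the placebo score in experiment $j$ of the kernel
$$g_h(x,w;\Delta)=h\Delta^{-3}\,\mathbb 1\{\ell(x,w)>h\}\,\mathbb 1\{\rho(x)+5h\le2\Delta\}. \tag{4}$$
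Define
$$S_h(\theta)=\sum_j\psi_{j,h}(y_j^\theta,W_j),\qquad V_h(\theta)=\sum_j\frac{9h^2}{\{\rho_j(\theta)+5h\}^2},$$
$$\omega_h(\theta)=\frac1{1+V_h(\theta)}-\frac1{1+V_{2h}(\theta)},\qquad Q_+(\theta)=\inf_h\frac1{\omega_h(\theta)}\exp\Big[-\frac{\max\{S_h(\theta),0\}^2}{2V_h(\theta)}\Big],$$
with $1/0=\infty$. Let $Q_-(\theta)$ be its mirror image, computed with $-y_j^\theta$, $-u(-z,w)$ and $\rho(-z)$ in place of $y_j^\theta$, $\ell(z,w)$ and $\rho(z)$.

**A count of disagreements.** Put $X_j(\theta)=0$ if
$$\theta-\rho_j(\theta)\le\ell_j(Y_j,W_j)\le\theta\le u_j(Y_j,W_j)\le\theta+\rho_j(\theta),$$
and $X_j(\theta)=1$ otherwise. Let $(1),\dots,(M)$ list the experiments in increasing order of $\rho_j(\theta)$, with ties broken by index. Set
$$Q_1(\theta)=\min_{0\le k\le M}\exp\Big[-\sum_{i\le k}\{X_{(i)}(\theta)-1/4\}\Big].$$

**An ordered version of Fisher's product.** In the same order, set
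$$Q_2(\theta)=\min_{0\le k\le M}\prod_{i\le k}2\sqrt{p_{(i)}(\theta)}.$$

The fused $p$-value function is
$$p_c(\theta)=\min\{1,\,4Q_+(\theta),\,4Q_-(\theta),\,4Q_1(\theta),\,4Q_2(\theta)\}.$$
Let $\mathcal I_\alpha$ be the smallest interval containing $\{\theta:p_c(\theta)>\alpha\}$.

### 4.2 Coverage and length

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Consider any number of independent experiments with a common constant effect $\theta_0$, each having a margin function.

(a) $P\{p_c(\theta_0)\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$. Hence $\mathcal I_\alpha$ has coverage at least $1-\alpha$.

(b) Let $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all $\theta\ne\theta_0$ and with $\delta=|\theta-\theta_0|$,
$$\log\frac1{p_c(\theta)}\ \ge\ c\Big\{\sum_{j=1}^M\frac{\delta^2}{(\delta+L_j)^2}+\sum_{j:L_j\le\delta}\log\frac1{p_j(\theta)}\Big\}-C\log\frac2\beta. \tag{5}$$

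An experiment too imprecise to detect the shift $\delta$ contributes evidence of order $\delta^2/L_j^2$, as a normal estimate with known variance would. An experiment that can detect the shift contributes, in addition, a fixed fraction of its own $\log(1/p_j)$.

**Corollary 1 (inverse-square law).** In the setting of Theorem 1, let $\beta\le0.1$ and $\Lambda=C'\log\{2/(\alpha\beta)\}$, where $C'$ is a sufficiently large absolute constant.

(a) Let $b_j\in(0,\infty]$ be any fixed numbers with $b_j\ge L_j$ and $\Lambda\max_jb_j^{-2}\le\sum_jb_j^{-2}$. With probability at least $1-\beta$, every point of $\mathcal I_\alpha$ lies within
$$\sqrt\Lambda\,\Big(\sum_jb_j^{-2}\Big)^{-1/2} \tag{6}$$
of $\theta_0$.

(b) Suppose the tests are monotone and $\rho_j=r_j$. Let $b_j$ be the margin of error at $y_j$ defined with $e^{-\Lambda}/2$ and $1-\beta$ in place of 0.025 and 0.9. Then the bound (6) holds with probability at least $1-2\beta$, with no condition on the $b_j$.

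(c) Suppose the experiments are completely randomized, have at least 50 units each, and use the difference in means with $\rho_j=r_j$. Let $v_j$ be the true variance of the $j$th difference in means. Then $L_j\le90\sqrt{v_j}$ for all outcomes and all nonempty arms.

**Remarks on Theorem 1 and Corollary 1**

1. The procedure does not use the $b_j$. Taking $b_j=\infty$ discards experiment $j$ from the bound, so adding uninformative experiments never weakens the guarantee.

2. In part (c), if no experiment holds more than a fraction $1/\Lambda$ of $\sum_jv_j^{-1}$, the interval has length of order $\sqrt\Lambda(\sum_jv_j^{-1})^{-1/2}$. This is the known-variance rate, with no moment, symmetry or shape assumption.

3. The functions $\sup_{t\le\theta}p_c(t)$ and $\sup_{t\ge\theta}p_c(t)$ are monotone in $\theta$, and both are lower CDs in the sense of Luo et al. (2020).

## 5 Attaining the known-variance length

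Now consider a sequence of meta-analyses indexed by $n$. Everything, including $M$, may depend on $n$. Let $\Phi$ be the standard normal distribution function, with quantiles $z_a$.

**Condition N (uniform local normality).** The tests are monotone with finite margins of error. There are constants $\sigma_j>0$ and functions $Z_j=Z_j(W_j)$ such that the following hold along every choice $j=j(n)$, with the index $j$ suppressed.

1. $Z$ converges in distribution to $N(0,1)$.
2. Let $W^{(1)},W^{(2)},W^{(3)}$ be independent copies of $W$. For all bounded real sequences $a,b_1,b_2,b_3$,
$$p^\pm\Big(y+\sigma aW+\sigma\sum_{k=1}^3b_kW^{(k)},\ W\Big)-\Phi\{\mp(Z+a)\}\to0\quad\text{in probability}.$$

The condition says that each test behaves like a normal test with standard error $\sigma_j$ and ignores local effects attached to unrelated assignments. It involves no rate of convergence and no restriction on $M$.

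**Proposition 3.** Let each test use the difference in means $T$, in a design with a fixed number of treated units and a finite margin of error. Suppose that, along every $j(n)$, $T(y,W)/\sigma$ converges in distribution to $N(0,1)$ and $T(W',W)\to0$ in probability. Then Condition N holds.

In particular, it holds for large $n$, with $\sigma_j^2=v_j$, in completely randomized designs satisfying
$$\max_j\ \frac{\max_i(y_{ji}-\bar y_j)^2}{\min(N_{j1},N_{j0})\,s_j^2}\to0. \tag{7}$$
Here $N_{j1},N_{j0}$ are the arm sizes and $s_j^2$ is the sample variance of the entries of $y_j$.

To obtain the sharp constant we use a different kernel. Let $m(z)=r(z)/(z_{0.975}+z_{0.95})$, and let $[\cdot]_K$ denote truncation to $[-K,K]$. Put
$$\zeta(x,w)=\big[\Phi^{-1}\{1-p^+(x,w)\}\big]_K,\qquad g(x,w;\Delta)=6\,\zeta(x,w)\,\frac{\{m(x)-\Delta\}_+}{m(x)^4}, \tag{8}$$
with $g=0$ when $m(x)=0$. Let $\psi_j$ be its placebo score in experiment $j$, and let $U(\theta)=\sum_j\psi_j(y_j^\theta,W_j)$. The joint FRT of all the experiments has $p$-value
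$$\tilde p(\theta)=P\Big\{\Big|\sum_j\psi_j(y_j^\theta,W_j^*)\Big|\ge|U(\theta)|\ \Big|\ \text{data}\Big\},$$
where the $W_j^*$ are fresh independent assignments. For $0<\alpha_1<\alpha$, let $\tilde{\mathcal I}_\alpha$ be the smallest interval containing
$$\{\theta:\tilde p(\theta)>\alpha-\alpha_1,\ p_c(\theta)>\alpha_1\},$$
where $p_c$ is computed with $\rho_j=r_j$.

**Theorem 2.** Consider independent experiments with a common constant effect and monotone tests with finite margins of error.

(a) For all $K$ and $\alpha_1$, the interval $\tilde{\mathcal I}_\alpha$ has coverage at least $1-\alpha$ in finite samples.

(b) For every $\varepsilon>0$ there are $K$ and $\alpha_1$, depending only on $\alpha$ and $\varepsilon$, such that under Condition N
$$\limsup_{n\to\infty}P\Big\{\operatorname{length}(\tilde{\mathcal I}_\alpha)>(2z_{1-\alpha/2}+\varepsilon)\Big(\sum_j\sigma_j^{-2}\Big)^{-1/2}\Big\}\le\varepsilon .$$

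The number of experiments may be fixed, or may grow arbitrarily fast relative to their sizes. The ratios of the $\sigma_j$ are also unrestricted.

The constant $2z_{1-\alpha/2}$ is the classical optimum. To see this, take completely randomized designs and draw the entries of $y_j$ independently from $N(-\theta_0N_{j1}/N_j,\tau_j^2)$ with known $\tau_j$. A sufficient statistic is then normal with mean $\theta_0$ and precision $\sum_jN_{j1}N_{j0}/(N_j\tau_j^2)$, and the usual interval has minimax expected length.

## 6 Discussion and future directions

Under the stated conditions, exact randomization inference can recover the inverse-variance law without knowing the variances. It does so up to absolute constants in finite samples, and with arbitrarily small loss for large, locally normal experiments. Both results rest on identity (3).

There are three limitations. First, the constants in the proof of Theorem 1 are very poor; the value of $c$ is below $10^{-7}$. That theorem establishes a rate, and its procedure has not been tuned for practice. Second, we have not studied the cost of computing the scores, or the effect of approximating them by Monte Carlo. Third, the effect is assumed constant within and across experiments, as in Luo et al. (2020).

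It would be useful to know whether the law holds with $r$ itself for non-monotone tests, and whether placebo scores can be adapted to heterogeneous effects.

## Supplementary materials: proofs

We use three standard inequalities.

- *Hoeffding.* If independent centered variables satisfy $|A_j|\le b_j$, then $P(\sum A_j\ge x)\le\exp\{-x^2/(2\sum b_j^2)\}$ for $x>0$.
- *Ville.* The partial products of independent nonnegative variables with means at most 1 ever reach $1/\alpha$ with probability at most $\alpha$.
- *Lévy.* Partial sums $A_1,\dots,A_M$ of independent symmetric variables satisfy $P(\max_k|A_k|>x)\le2P(|A_M|>x)$.

### Proof of Proposition 1

Let $t=\operatorname{osc}(d)$. After adding a constant we may assume $0\le d_i\le t$. Definition 2 gives
$$p^+(z+tw,w)\le p^+(z+d,w)\le p^+(z+t(1-w),w)=p^+(z-tw,w), \tag{9}$$
and the reverse inequalities for $p^-$. Apply these at $z-sw$ for every real $s$. They show that replacing $z$ by $z+d$ moves $\ell$ and $u$ by at most $t$. The bound for $r$ follows. ∎

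### Proof of Proposition 2

Change variables from $(a,b)$ to $(a,\Delta)$, where $\Delta=a+b$. For fixed $\Delta$, put $f(s)=F_\Delta(s,\Delta+\delta-s)$.

The inner integral of $EG(y+\delta W;W,W')$ is
$$\int_0^\Delta F_\Delta(a+\delta,\Delta-a)\,da=\int_\delta^{\Delta+\delta}f(s)\,ds .$$
Since $(W,W')$ is exchangeable, the inner integral of $EG(y+\delta W;W',W)$ is
$$\int_0^\Delta F_\Delta(a,\Delta-a+\delta)\,da=\int_0^\Delta f(s)\,ds .$$
Their difference is
$$\int_\Delta^{\Delta+\delta}f-\int_0^\delta f=\int_0^\delta\{f(\Delta+\delta-s)-f(s)\}\,ds .$$
Integrating over $\Delta$ gives (3). ∎

### Proof of Theorem 1

We first prove two lemmas. Lemma 1 is a weighted form of the argument that Luo et al. (2020) use for their Monte Carlo bound.

**Lemma 1.** Let $f_1,\dots,f_M$ be independent random nondecreasing functions on an interval. Suppose each has finitely many possible paths and $0\le f_j\le b_j$. Then, for $x>0$,
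$$P\Big\{\sup_t\Big|\sum_j\{f_j(t)-Ef_j(t)\}\Big|>x\Big\}\le4\exp\Big(-\frac{x^2}{8\sum b_j^2}\Big).$$

*Proof.* Let $\epsilon_j$ be random signs and $U_j$ uniform on $[0,1]$, all independent. Put $\tilde f_j(t)=b_j\mathbb 1\{b_jU_j\le f_j(t)\}$, so that $E\{\tilde f_j(t)\mid f_j\}=f_j(t)$. For $\lambda>0$, symmetrization and Jensen's inequality give
$$E\exp\Big\{\lambda\sup_t\Big|\sum(f_j-Ef_j)\Big|\Big\}\le E\exp\Big\{2\lambda\sup_t\Big|\sum\epsilon_j\tilde f_j\Big|\Big\}.$$
The sets $\{j:\tilde f_j(t)=b_j\}$ are nested in $t$. So the last supremum is at most the largest absolute partial sum of the $\epsilon_jb_j$, taken in an order independent of the signs. By Lévy's inequality the right side is at most
$$2E\exp\Big\{2\lambda\Big|\sum\epsilon_jb_j\Big|\Big\}\le4\exp\Big(2\lambda^2\sum b_j^2\Big).$$
Apply Markov's inequality with $\lambda=x/(4\sum b_j^2)$. ∎

**Lemma 2.** For one experiment, let $L=\rho(y)$ and $q=h/(h+L)$. The placebo score of (4) has the following properties.

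(a) $|\psi_h(z,w)|\le3h/\{\rho(z)+5h\}$.

(b) $E\psi_h(y+\delta W,W)\ge q^2/400$ for $h/2\le\delta\le h$.

(c) On $[0,h]$, the function $\delta\mapsto\psi_h(y+\delta w,w)$ is a difference of two nondecreasing functions with values in $[0,18q]$.

*Proof.* (a) At $x=z+aw+bw'$ we have $\rho(x)\ge\rho(z)-\Delta$, where $\Delta=a+b$. The kernel therefore vanishes unless $\Delta\ge\Delta_0=\{\rho(z)+5h\}/3$. Hence
$$0\le G\le h\int_{\Delta_0}^\infty\Delta^{-2}d\Delta=h/\Delta_0 .$$
The same bound holds with $w$ and $w'$ exchanged, which proves (a).

(b) Fix $0\le s\le\delta$ in (3). For the first term, take $x=y+(\Delta+\delta-s)W+sW'$ with $\Delta\ge L+6h$. Then
$$\rho(x)+5h\le L+\Delta+6h\le2\Delta .$$
Given $W'$, with probability at least 0.9 we have $\ell(y+sW',W)\ge-\rho(y+sW')\ge-L-s$. On that event, (1) gives $\ell(x,W)\ge\Delta-\delta-L>h$. Thus the first term is at least $0.9h\Delta^{-3}$ for $\Delta\ge L+6h$. It is nonnegative for all $\Delta$.

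For the second term, take $x=y+sW+(\Delta+\delta-s)W'$. Since $\rho(x)\ge L-\Delta-h$, the kernel vanishes unless $\Delta\ge(L+4h)/3$. Since $s\le h$, the event $\ell(x,W)>h$ implies $\ell(y+(\Delta+\delta-s)W',W)>0$. By (1), this has probability at most 0.025 given $W'$.

Integrating both bounds and using $L+6h\le1.5(L+4h)$,
$$E\psi_h(y+\delta W,W)\ge\frac{\delta h}2\Big\{\frac{0.9}{(L+6h)^2}-\frac{0.225}{(L+4h)^2}\Big\}\ge\frac{0.39\,h^2}{4(L+6h)^2}\ge\frac{q^2}{400}.$$

(c) Shifting the variable $a$ gives
$$G(y+\delta w;w,w')=\int_0^\infty\!\!\int_0^\infty\mathbb 1\{a\ge\delta\}\,g_h(y+aw+bw',w;\,a+b-\delta)\,da\,db .$$
Fix $(a,b)$ and put $t=a+b$. As a function of $\delta\in[0,h]$, the integrand is either identically zero or equal to $h(t-\delta)^{-3}\mathbb 1\{\delta\le\delta_1\}$ for some $\delta_1\in[0,h]$.

In the second case, the last indicator in (4) forces $t\ge(L+5h)/3$ and $t-\delta_1\ge5h/2$. Consequently $t\le1.4(t-\delta_1)$. The integrand equals
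$$h\{t-\min(\delta,\delta_1)\}^{-3}-h(t-\delta_1)^{-3}\mathbb 1\{\delta>\delta_1\},$$
a difference of nondecreasing functions with values in $[0,3ht^{-3}]$. The integral of $3ht^{-3}$ over $\{a,b\ge0:\ t\ge(L+5h)/3\}$ is $9h/(L+5h)\le9q$.

The same argument applies to $G(y+\delta w;w',w)$, shifting $b$ instead. Subtract and average over $w'$. ∎

We now prove the theorem.

**Part (a).** At $\theta_0$, the quantities $\rho_j(\theta_0)=L_j$, $V_h$ and $\omega_h$, and the ordering of the experiments, are non-random.

By Proposition 2, Lemma 2(a) and Hoeffding's inequality, each exponential in $Q_+(\theta_0)$ is a valid $p$-value. The $\omega_h$ are nonnegative and their sum telescopes to at most 1. A union bound shows that $Q_+(\theta_0)$ is valid. The mirrored functions satisfy the same hypotheses, so $Q_-(\theta_0)$ is valid too.

By Definition 1 and (1), $P\{X_j(\theta_0)=1\}\le0.15$. Hence
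$$E\,e^{X_j(\theta_0)-1/4}\le\{1+0.15(e-1)\}e^{-1/4}<1 .$$
Also $E[1/\{2\sqrt{p_j(\theta_0)}\}]\le1$, because $p_j(\theta_0)$ is valid. Ville's inequality shows that $Q_1(\theta_0)$ and $Q_2(\theta_0)$ are valid. A union bound over the four components proves (a).

**Part (b).** Put $\kappa=\log(2/\beta)$ and
$$D(h)=\sum_j\frac{h^2}{(h+L_j)^2},$$
a non-random nondecreasing function. Below, $c_i$ and $C_i$ are positive absolute constants.

*Step 1: an event of probability at least $1-\beta$.* The sets $\{j:L_j\le t\}$ are initial segments of the ordering at $\theta_0$. By Ville's inequality, with probability at least $1-\beta/2$,
$$\sum_{j:L_j\le t}X_j(\theta_0)\le\tfrac14\#\{j:L_j\le t\}+\kappa\qquad\text{for all }t. \tag{10}$$

For fixed $h$, apply Lemma 1 to each of the two monotone parts in Lemma 2(c), with $x=D(h)/1600$. Together with Lemma 2(b), this shows that
$$S_h(\theta_0-\delta)\ge D(h)/800\qquad\text{for all }\delta\in[h/2,h], \tag{11}$$
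except with probability at most $8e^{-c_0D(h)}$.

Call a dyadic $h$ *rising* if $D(2h)\ge1.002D(h)$. From one rising value to the next, $D$ grows by a factor of at least 1.002. So the probability that (11) fails at some rising $h$ with $D(h)\ge C_0\kappa$ is at most
$$\sum_{k\ge0}8\exp(-c_0C_0\kappa\,1.002^k)\le\beta/4,$$
if $C_0$ is large enough. The same holds for the mirrored statistic.

We work on the event where none of these failures occurs. The rest of the proof is deterministic.

*Step 2: notation.* By symmetry, take $\theta=\theta_0-\delta$ with $\delta>0$. Let $h$ be dyadic with $h/2<\delta\le h$. Write $D=D(h)$ and $q_j=h/(h+L_j)$, and define
$$A=\{j:L_j\ge\delta,\ \rho_j(\theta)\ge\delta\},\qquad D_A=\sum_{j\in A}q_j^2,$$
$$J=\{j:\rho_j(\theta)\le2\delta\},\qquad \nu=\#\{j:L_j\le3\delta\}.$$
The set $J$ is an initial segment of the ordering at $\theta$. By (2),
$$A^c\cup\{j:L_j\le\delta\}\subseteq J\subseteq\{j:L_j\le3\delta\}. \tag{12}$$
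We claim that
$$\log\{1/p_c(\theta)\}\ge c_1D-C_1\kappa. \tag{13}$$
Since $p_c\le1$, we may assume $D\ge\max(1,C_0\kappa)$.

*Step 3: the case $D_A\ge D/200$.* For $j\in A$ we have $L_j>h/2$, so doubling $h$ multiplies $q_j$ by at least 1.2. Thus $D(2h)-D\ge0.44D_A\ge0.002D$. So $h$ is rising and (11) applies.

By (2), the $j$th term of $V_h(\theta)$ lies between $q_j^2/4$ and $9q_j^2$. Hence $V_h\le9D$ and $V_{2h}\le4V_h\le36D$. For $j\in A$ we have $\rho_j(\theta)>h/2$, so doubling $h$ multiplies that term by at least $(11/10.5)^2>1.09$. Therefore
$$V_{2h}-V_h\ge0.09D_A/4\ge10^{-4}D,\qquad \omega_h(\theta)\ge\frac{10^{-4}}{370\,D}.$$
It follows that
$$\log\frac1{Q_+(\theta)}\ge\frac D{18\cdot800^2}-\log(3.7\times10^6D),$$
which implies (13).

*Step 4: the case $D_A<D/200$.* Since $q_j\le1$, we have $|A^c|\ge0.995D$. Each $j\in A$ with $L_j\le3\delta$ has $q_j\ge1/4$, so there are at most $16D_A$ such indices. Hence $\nu\le|A^c|+0.08D$.

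Suppose $X_j(\theta)=X_j(\theta_0)=0$. Then the $j$th interval contains both $\theta$ and $\theta_0$. It also lies within $L_j$ of $\theta_0$ and within $\rho_j(\theta)$ of $\theta$. This forces $j\in A$. Consequently $X_j(\theta)\ge1-X_j(\theta_0)$ for $j\in A^c$. By (10) and (12),
$$\log\frac1{Q_1(\theta)}\ge\sum_{j\in J}\{X_j(\theta)-\tfrac14\}\ge|A^c|-\frac\nu2-\kappa\ge0.45D-\kappa .$$
This proves (13) in the second case.

*Step 5: the individual $p$-values.* Let $H=\sum_{j:L_j\le\delta}\log\{1/p_j(\theta)\}$. By (12) and the inequality $\nu\le16D(\delta)\le16D$,
$$\log\frac1{Q_2(\theta)}\ge\frac H2-\nu\log2\ge\frac H2-12D .$$
So $H\le2\log\{4/p_c(\theta)\}+24D$. Together with (13), this gives
$$D+H\le C_2\big[\log\{1/p_c(\theta)\}+\kappa\big].$$
Since $D\ge D(\delta)$, inequality (5) follows. ∎

### Proof of Corollary 1

Let $\delta_*$ denote the quantity (6), which we may assume finite. Choose $C'$ so that $c\Lambda/4\ge\log(1/\alpha)+C\log(2/\beta)$ and $e^{-\Lambda}\le0.05$.

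(a) The hypothesis says that $\delta_*\le\min_jb_j$. Hence $D(\delta)\ge\sum_j\delta_*^2/(2b_j)^2=\Lambda/4$ for all $\delta\ge\delta_*$. By (5), $p_c(\theta)\le\alpha$ whenever $|\theta-\theta_0|\ge\delta_*$.

(b) Here $b_j\ge L_j$. If $\delta_*<\min_jb_j$, part (a) applies. Otherwise fix $j$ with $b_j\le\delta_*$. By the definition of $b_j$, with probability at least $1-\beta$ we have $p_j(\theta)\le e^{-\Lambda}$ whenever $|\theta-\theta_0|>\delta_*$. The second sum in (5) is then at least $\Lambda$, so $p_c(\theta)\le\alpha$.

(c) The function $\sqrt{v(\cdot)}$ of Example 2 is a seminorm, and $\sqrt{v(w)}=(N-1)^{-1/2}\le1/7$ for each possible assignment $w$. By Chebyshev's inequality, $e=T(y,W)$ satisfies $|e|\le\sqrt{10v(y)}$ with probability at least 0.9. On that event, for $t<-90\sqrt{v(y)}$,
$$T(y-tW,W)=e-t>\sqrt{39}\,\{\sqrt{v(y)}+|t|/7\}\ge\sqrt{39\,v(y-tW)} .$$
The reference distribution has mean zero, so Cantelli's inequality gives $p^+(y-tW,W)\le1/40$. Thus $\ell(y,W)\ge-90\sqrt{v(y)}$. The bound for $u$ is symmetric. ∎

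### Proof of Proposition 3

Take $Z=T(y,W)/\sigma$ and let $x$ be the shifted vector in Condition N. The statistic $T$ is linear in its first argument and $T(W,W)=1$. Hence $T(x,W)/\sigma=Z+a+o_P(1)$.

For a fresh assignment $W^*$, likewise $T(x,W^*)/\sigma=T(y,W^*)/\sigma+o_P(1)$. So the conditional distribution function of $T(x,W^*)/\sigma$ converges uniformly to $\Phi$ in probability. This gives Condition N.

In a completely randomized design, Hájek's theorem (Li and Ding, 2017, Theorem 1) states that $T(y,W)/\sqrt{v(y)}$ is asymptotically $N(0,1)$ when the ratio in (7) tends to zero. Condition (7) also forces both arm sizes to infinity. So the margins are eventually finite, and $T(W',W)$ has mean zero and variance $1/(N-1)\to0$. ∎

### Proof of Theorem 2

Part (a) follows from the validity of the joint FRT, Theorem 1(a) and a union bound. The integrals defining the scores converge by Lemma 3 below.

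For part (b) we need two lemmas. The symbol $C_K$ denotes constants depending only on $K$, and $\xi$ is a standard normal variable. Since $z_{0.975}+z_{0.95}\in(3,4)$, Proposition 1 gives
$$|m(z+d)-m(z)|\le\operatorname{osc}(d)/3 .$$

**Lemma 3.** Let $\psi$ be the placebo score of (8) for a monotone test. If $m(z)=0$, then $\psi(z,w)=0$. If $m(z)>0$ and $\operatorname{osc}(d)\le m(z)$, then
$$|\psi(z,w)|\le\frac{C_K}{m(z)},\qquad|\psi(z+d,w)-\psi(z,w)|\le\frac{C_K\operatorname{osc}(d)}{m(z)^2}.$$

*Proof.* Write $m_0=m(z)$, $t=\operatorname{osc}(d)$, $x=z+aw+bw'$ and $\Delta=a+b$. If $m_0=0$, then $m(x)\le\Delta/3$ and the kernel vanishes.

Otherwise both $m(x)$ and $m(x+d)$ lie in the interval $m_0\pm(\Delta+m_0)/3$. A point $m$ of this interval can exceed $\Delta$ only if $\Delta<2m_0$ and $m\ge m_0/2$. So on this interval the weight $(m-\Delta)_+/m^4$, read as zero for $m\le\Delta$, has three properties:

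- it vanishes for $\Delta\ge2m_0$;
- it is at most $8/m_0^3$;
- it is Lipschitz in $m$ with constant $48/m_0^4$.

This gives the first bound. It also shows that the change in the weight contributes at most $C_Kt/m_0^2$ to the second.

By (9), both $\zeta(x+d,w)$ and $\zeta(x,w)$ lie between $\zeta(x-tw,w)$ and $\zeta(x+tw,w)$. The function $a\mapsto\zeta(z+aw+bw',w)$ is nondecreasing with values in $[-K,K]$. Hence
$$\int|\zeta(x+d,w)-\zeta(x,w)|\,da\le4Kt .$$
Multiplying by the bound on the weight and integrating over $0\le b\le2m_0$ gives a further $C_Kt/m_0^2$. The same estimates hold with $w$ and $w'$ exchanged. ∎

Put $k(\Delta)=6(1-\Delta)_+$, so that $\iint_{a,b\ge0}k(a+b)\,da\,db=\int_0^1\Delta k(\Delta)\,d\Delta=1$. Define
$$\chi(v)=\iint_{a,b\ge0}k(a+b)\big\{[v+a]_K-E[\xi+a]_K\big\}\,da\,db,$$
$$\mu_K=\int_0^1k(\Delta)\,E\big([\xi+\Delta]_K-[\xi]_K\big)\,d\Delta .$$
The function $\chi$ is nondecreasing and 1-Lipschitz, and it has slope 1 on $[-K+1,K-1]$. As $K\to\infty$, we have $\mu_K\to1$ and $E\{\chi(\xi)-\xi\}^2\to0$.

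**Lemma 4.** Under Condition N, the following hold along every $j(n)$ and for all bounded sequences $b_1,b_2,b_3,t,t'$.

(a) $m(y+\sigma\sum_kb_kW^{(k)})/\sigma\to1$ in probability.

(b) $\sigma\psi(y+\sigma tW+\sigma t'W'',W)-\chi(Z+t)\to0$ in probability.

(c) If $t\to0$ with $t\ne0$, then $\sigma E\psi(y+\sigma tW,W)/t\to\mu_K$.

*Proof.* (a) Let $x=y+\sigma\sum_kb_kW^{(k)}$. The functions $a\mapsto p^\pm(x+\sigma aW,W)$ are monotone, so the convergence in Condition N is uniform for $a$ in compact sets. Since $Z$ is tight,
$$\ell(x,W)/\sigma=Z-z_{0.975}+o_P(1),\qquad u(x,W)/\sigma=Z+z_{0.975}+o_P(1).$$
Thus $\max(-\ell,u)/\sigma=|Z|+z_{0.975}+o_P(1)$, with $Z$ independent of $x$. Its conditional 0.9 quantile given $x$ converges in probability to $z_{0.95}+z_{0.975}$. This proves (a).

(b) Rescale $a$ and $b$ by $\sigma$ in Definition 3. Fix $(a,b)$. By part (a) and Condition N, the two integrands of $\sigma\psi$ differ by $o_P(1)$ from
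$$k(a+b)[Z+t+a]_K\qquad\text{and}\qquad k(a+b)[Z(W')+a]_K .$$
With probability tending to one, $m(y+\sigma tW+\sigma t'W'')/\sigma\in[1/2,2]$. On that event, the proof of Lemma 3 shows that the integrands are uniformly bounded and supported in a fixed bounded set. Integrate over $(a,b)$, average over $W'$ and use dominated convergence.

(c) Rescale (3) by $\sigma$. The quantity in (c) becomes the average, over $s$ between 0 and $t$, of
$$\int_0^\infty\sigma^3\big\{F_{\sigma\Delta}(\sigma(\Delta+t-s),\sigma s)-F_{\sigma\Delta}(\sigma s,\sigma(\Delta+t-s))\big\}\,d\Delta .$$
Since $m(y)/\sigma\to1$ and $t\to0$, the bounds in the proof of Lemma 3 again give a uniformly bounded integrand with bounded support. For fixed $\Delta$ and $s/t$, part (a) and Condition N show that it converges to $k(\Delta)E([\xi+\Delta]_K-[\xi]_K)$. Dominated convergence completes the proof. ∎

We now prove part (b) of the theorem. Since the limits above hold along every $j(n)$, they hold uniformly in $j$. Put
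$$\Omega=\sum_j\sigma_j^{-2},\qquad\lambda_j=\frac1{\sigma_j\sqrt\Omega},\qquad\theta_t=\theta_0-\frac t{\sqrt\Omega}.$$
Then $\sum_j\lambda_j^2=1$, and
$$\bar U(t):=\frac{U(\theta_t)}{\sqrt\Omega}=\sum_j\lambda_j\sigma_j\,\psi_j(y_j+t\lambda_j\sigma_jW_j,W_j).$$

Choose $\alpha_1$ so that $z_{1-(\alpha-\alpha_1)/2}\le z_{1-\alpha/2}+\varepsilon/8$. We shall choose $\tau$ and then $K$, depending only on $\alpha$ and $\varepsilon$, so that each of the following fails with probability at most $\varepsilon/3+o(1)$.

(I) $p_c(\theta_t)\le\alpha_1$ for all $|t|>\tau$.

(II) $|\bar U(t)-\bar U(0)-t|\le\varepsilon/4$ for all $|t|\le\tau$.

(III) For all $|t|\le\tau$, $\tilde p(\theta_t)>\alpha-\alpha_1$ implies $|\bar U(t)|\le z_{1-\alpha/2}+\varepsilon/4$.

When all three hold, every accepted $t$ satisfies $|\bar U(0)+t|\le z_{1-\alpha/2}+\varepsilon/2$. This is the required bound on the length.

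*Proof of (I).* Apply (5) with $\beta=\min(\varepsilon,1)/6$. It suffices to make the expression in braces exceed a constant $\Lambda_1$ that depends only on $\alpha_1$ and $\varepsilon$. By Lemma 4(a), for large $n$ we have $L_j\le4\sigma_j$ for all $j$. Let $i$ minimize $\sigma_j$, let $B\ge4$, and put $\delta=|t|/\sqrt\Omega$.

Suppose $\delta>B\sigma_i$. Then $L_i\le\delta$. Monotonicity and Condition N give
$$p_i(\theta_t)\le2\Phi(|Z_i|-B)+o_P(1),$$
uniformly over such $t$. Choose $B$ so that this is at most $e^{-\Lambda_1}$, except with probability $\varepsilon/6+o(1)$.

Suppose instead $\delta\le B\sigma_i$. Then $\delta+L_j\le(B+4)\sigma_j$ for all $j$, so the first sum in (5) is at least $t^2/(B+4)^2$. Taking $\tau=(B+4)\sqrt{\Lambda_1}$ proves (I).

*Proof of (II).* Let $\eta\in(0,1/2)$ be a number that is used only in the proof and is chosen after $K$. Call experiment $j$ *light* if $\tau\lambda_j\le\eta$, and *heavy* otherwise. There are at most $\tau^2/\eta^2$ heavy experiments. Let $R_j(t)$ be the contribution of experiment $j$ to $\bar U(t)-\bar U(0)$.

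For light $j$ and large $n$, we have $m(y_j^{\theta_t})\ge\sigma_j/2$ for all $|t|\le\tau$. By Lemma 3, $R_j$ is then Lipschitz with constant $C_K\lambda_j^2$. By Proposition 2 and Lemma 4(c), given $\varepsilon'>0$ we can take $\eta$ so small that, for large $n$,
$$|ER_j(t)-\mu_K\lambda_j^2t|\le\varepsilon'\lambda_j^2|t|\qquad\text{for all light }j\text{ and }|t|\le\tau .$$

On $[0,\tau]$, the functions $R_j(\pm t)+C_K\lambda_j^2t$ are nondecreasing with values in $[0,2C_K\tau\lambda_j^2]$. The squares of these upper bounds sum over light $j$ to at most $4C_K^2\eta^2$. By Lemma 1,
$$\sup_{|t|\le\tau}\Big|\sum_{\text{light}}\{R_j(t)-ER_j(t)\}\Big|$$
is arbitrarily small, with arbitrarily high probability, when $\eta$ is small.

For heavy $j$, Lemma 4(a) and the Lipschitz property of $m$ give $m(y_j^{\theta_t})/\sigma_j\to1$ in probability, uniformly in $|t|\le\tau$. So, with probability tending to one, the $R_j$ are uniformly Lipschitz. Lemma 4(b) then yields
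$$R_j(t)=\lambda_j\{\chi(Z_j+t\lambda_j)-\chi(Z_j)\}+o_P(1),$$
uniformly in $|t|\le\tau$. By the properties of $\chi$,
$$\sup_{|t|\le\tau}\Big|\sum_{\text{heavy}}\{R_j(t)-\lambda_j^2t\}\Big|\le\tau\sum_j\lambda_j^2\,\mathbb 1\{|Z_j|>K-\tau-1\}+o_P(1).$$
The first term on the right has expectation at most $\tau P(|\xi|>K-\tau-1)+o(1)$.

Choose $K$ so that this expectation and $\tau|\mu_K-1|$ are sufficiently small, and then choose $\eta$. Since $\sum_j\lambda_j^2=1$, statement (II) follows.

*Proof of (III).* Condition on the data and compare the reference statistic at $\theta_t$ with the one at $\theta_0$. After division by $\sqrt\Omega$, their difference is
$$\sum_j\lambda_j\sigma_j\big\{\psi_j(y_j^{\theta_t},W_j^*)-\psi_j(y_j,W_j^*)\big\}.$$
By Proposition 2, its terms are conditionally independent and centered.

By Lemma 3, the light terms have total variance at most $C_K^2\eta^2$. For a heavy term, apply Lemma 4(b) with $W_j^*$ as the tested assignment. Both scores, multiplied by $\sigma_j$, equal $\chi\{Z_j(W_j^*)\}+o_P(1)$. With probability tending to one they are bounded and uniformly Lipschitz in $t$. So the conditional variance of the heavy terms tends to zero in probability, uniformly in $|t|\le\tau$.

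Finally, the variables $\sigma_j\psi_j(y_j,W_j^*)$ are independent, centered and bounded by $C_K$. They converge in distribution to $\chi(\xi)$, uniformly in $j$. Couple them, independently over $j$, with standard normal variables $\xi_j$, so that each mean squared difference is at most $E\{\chi(\xi)-\xi\}^2+o(1)$. Because the differences are centered, the same bound holds between
$$\sum_j\lambda_j\sigma_j\psi_j(y_j,W_j^*)\qquad\text{and}\qquad\sum_j\lambda_j\xi_j\sim N(0,1).$$

Take $K$ large and then $\eta$ small. With probability tending to one, the normalized reference distribution is then within any prescribed Wasserstein distance of $N(0,1)$, for all $|t|\le\tau$. In particular, it can be made to put mass at most $\alpha-\alpha_1$ on $\{|x|\ge z_{1-\alpha/2}+\varepsilon/4\}$. This proves (III), and hence the theorem. ∎
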